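# The Price of Superefficiency over Nested Submodels, and Adaptive Smoothing of a Distribution Function

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that a real parameter can be estimated efficiently in a large model, and that a chain of submodels would allow smaller variances. We determine, up to a universal constant factor, all the gains in mean squared error that one estimator can guarantee on these submodels when its worst-case loss relative to the efficient estimator is capped. For well separated submodels, the attainable gains form an explicit ellipsoid. We then apply the method to data-adaptive smoothing of the empirical distribution function at a point. We find the exact order, including logarithms, of the improvement that is possible on smooth densities without a loss on rough ones. Up to logarithms it is the geometric mean of the oracle improvements on the two classes, so that adaptation costs a power of the sample size. Finally, for a real parameter and a finite chain, we prove the conjecture of van der Laan and Rubin that estimating function based cross-validation is superefficient when a submodel is true.

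## 1. Introduction

Suppose that we wish to estimate a pathwise differentiable parameter from $n$ independent observations. An efficient estimator is available in a model that we trust. More precise estimators are available in submodels that we trust less, obtained for example by assuming more smoothness or less confounding. One would like the data to deliver the precision of a submodel when it is true, and to cost almost nothing when it is false.

This aim motivates Section 3 of van der Laan and Rubin [19]. They select among such estimators by cross-validating an estimating function, and give conditions under which the result is efficient at a fixed distribution. Their leading example is smoothing the empirical distribution function, whose purpose is a finite sample improvement. They conjecture that their estimator is superefficient when one of the submodels holds. Rothenhäusler [18] studies a related selector. These results do not say how much improvement can be guaranteed. Since superefficiency is paid for at nearby distributions [15], the question is which gains are compatible with a given worst-case loss.

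For one submodel this is the problem of Hodges and Lehmann [14], Efron and Morris [9] and Bickel [4,5]. The square-root scale of the trade-off in that case belongs to this literature. Armstrong, Kline and Sun [1] develop the approach and compute adaptive estimators numerically. We know of no explicit description of the attainable gains for a chain of arbitrary length.

For the distribution function, the second order benefit of smoothing goes back to [2,17], and [6] studies cross-validated bandwidths. Giné and Nickl [11] combine adaptive density estimation with first order efficiency of the distribution function. Golubev and Levit [12,13] obtain second order minimax and adaptive results for integrated risk. For the density at a point, adaptation over Hölder classes costs a logarithm [7,16], although other classes can force larger costs [8]. We show that for the distribution function at a point the second order cost is polynomial, already on Hölder classes.

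The article is organized as follows. Section 2 formulates the problem and Section 3 states its solution. Section 4 contains the two main lemmas, a construction and a matching inequality, and Section 5 deduces the theorem. In Section 6 we apply both lemmas to the distribution function at finite sample size. Section 7 treats the cross-validation selector. We end with a summary, and two standard lemmas are collected in the appendix.

## 2. Efficiency gains over a chain of submodels.

Let $\mathcal M_0\supset\mathcal M_1\supset\dots\supset\mathcal M_K$ be models containing $P_0$, with linear tangent spaces. Let $D_j$ be the canonical gradient of a real parameter in $\mathcal M_j$. We scale the parameter so that
$$P_0D_j^2=1-g_j,\qquad 0=g_0<g_1<\dots<g_K\le g_{K+1}=1 .$$
Each $D_j$ is a projection of $D_0$, so $D_0-D_1,\dots,D_{K-1}-D_K,D_K$ are orthogonal. Perturbations of $P_0$ of order $n^{-1/2}$ in these directions give the limit experiment
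$$X\sim N(x,I_{K+1}),\qquad \psi(x)=a\cdot x,\qquad a_i=\sqrt{g_i-g_{i-1}},\tag{1}$$
in which submodel $j$ is $M_j=\{x:x_1=\dots=x_j=0\}$.

Every estimator sequence with local limit laws is matched by a randomized estimator in (1), see [20, Chapters 8 and 25]. Conversely, $X_1,\dots,X_K$ are the limits of the standardized differences between successive efficient estimators. We therefore take (1) as the definition of the first order problem.

The efficient estimator $a\cdot X$ has risk one. The *gain* of a possibly randomized estimator $\delta$ is
$$G(\delta,x)=1-E_x(\delta-a\cdot x)^2 .$$
Given a cap $\varepsilon\in(0,\infty]$, we call $\gamma\in[0,\infty)^K$ *attainable* if some $\delta$ satisfies
$$G(\delta,x)\ge-\varepsilon\ \text{ for all }x,\qquad G(\delta,x)\ge\gamma_j\ \text{ for all }x\in M_j\text{ and all }j.$$

**Benchmark.** An oracle who knows that $x\in M_j$ uses $\sum_{i>j}a_iX_i$ and gains $g_j$.

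## 3. General result.

Throughout the article,
$$\tau_k=2^{-k}k^{-1/2},\qquad\text{so that}\qquad 1/3\le\tau_{k+1}/\tau_k\le1/2 .$$

**Theorem 1:** *Let $\varepsilon_*=\min(\varepsilon,g_1)$. For $\gamma\in[0,\infty)^K$ define*
$$\Gamma_k=\max\{\gamma_j:4^{k-1}\varepsilon_*\le g_j<4^k\varepsilon_*\},\qquad Q(\gamma)=\Big(\sum_{k\ge1}\tau_k^2\Gamma_k^2\Big)^{1/2},$$
*where an empty maximum is zero. There are universal constants $c,C>0$ such that $\gamma$ is attainable if $Q(\gamma)\le c\varepsilon_*$, and is not attainable if $Q(\gamma)>C\varepsilon_*$.*

The constants do not depend on the length of the chain, its variances, or the cap.

### 3.1. *Interpretation.*

If $g_{j+1}\ge4g_j$ for $1\le j<K$, the condition is equivalent, up to constants, to
$$\sum_{j=1}^K\frac{\gamma_j^2}{g_j\log(eg_j/\varepsilon_*)}\ \lesssim\ \varepsilon_* .\tag{2}$$

Firstly, for one submodel and $\varepsilon\le g_1$, the best gain has exact order $\sqrt{\varepsilon g_1\log(eg_1/\varepsilon)}$.

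Secondly, the restriction remains when there is no cap. An estimator that merely does not lose on $M_1$ can guarantee at most a constant times $\sqrt{g_1g_j\log(eg_j/g_1)}$ on $M_j$. The oracle gains therefore cannot be attained simultaneously, even within a constant factor, when $g_K/g_1$ is large.

Thirdly, the submodels share the budget in squares. Randomizing among $K$ estimators, each designed for one submodel under the cap $\varepsilon_*$, preserves about a fraction $1/K$ of each gain. By (2), the optimal common fraction has order $K^{-1/2}$.

## 4. Lemmas for Theorem 1.

### 4.1. *Construction of the bias.*

If we subtract from $a\cdot X$ a statistic $T$ with mean $U(x)$, the gain is
$$2\,a\cdot\nabla U(x)-E_xT^2 .\tag{3}$$
We thus want a bounded function $U$ that increases in the direction $a$, is steep on the submodels, and has an unbiased estimator of moderate variance. By Lemma 6 in the appendix, the last requirement concerns the values of $U$ at complex points.

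For $y\in\mathbb C^m$ let $|y|_k^2=\sum_{i\le\min(k,m)}|y_i/\tau_i|^2$. For a function $B$ on $\mathbb C^m$ let $\dot B=\sum_k\partial B/\partial y_k$. Complex Gaussian vectors are always centered and circularly symmetric. Constants $c,C$ may change from line to line.

**Lemma 2:** *There are universal constants $b,c,C>0$ with the following property. Let $w_1,\dots,w_m\ge0$ satisfy $\sum w_j^2\le1$. Then there is an entire function $B$, real on $\mathbb R^m$ and satisfying $|B(y)|\le Cm\,e^{C|y|_m}$ on $\mathbb C^m$, such that at every real $y$:*

*(a) $\dot B(y)\ge0$, and $\dot B(y)\ge c(w_j+1/j)/\tau_j$ for every $j\le m$ with $|y|_j\le w_j/3$;*

*(b) $E|B(y+\zeta)|^2\le C(1+\dot B(y))$ for every complex Gaussian $\zeta$ such that $(2^k\zeta_k)_k$ has covariance at most $b^2I$;*

*(c) $\sum_k|\partial B/\partial y_k(y)|\le Cm^4(1+\dot B(y))$.*

The slope $\dot B$ will be a mixture of bumps with Cauchy tails. Its weights depend only on differences between coordinates, in the manner of a smoothed version of Lepski's rule [16]. A bump of height $w_j/\tau_j$ and width $\tau_j$ would use mass $w_j$. We use instead a bump of width $w_j\tau_j$, which needs mass $w_j^2$, and transfer extra mass to it when the coordinates disagree.

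**Proof:** Replace $w_j$ by $\max(w_j,1/j)$, so that $1/j\le w_j\le1$ and $\sum w_j^2\le3$.

**Step 1: Definition of $B$.** Let $j'$ be the least $l>j$ with $\tau_l\le w_j\tau_j$, and let $k^+$ be the least $l>k$ with $\tau_l\le\tau_k/k$. Then
$$\tau_{j'}\ge w_j\tau_j/3,\qquad \tau_{k^+}\ge\tau_k/(3k),\qquad j'\le k^+\le2k\quad\text{for }j\le k .$$
Define the entire functions
$$\kappa(u)=\frac{6(u-\sin u)}{u^3},\qquad \Lambda(u)=\int_0^u\kappa(v)\,dv,\qquad \Phi(s)=\kappa(\sqrt s).$$
On the real line $\kappa(u)\asymp(1+u^2)^{-1}$, and in the complex plane
$$|\kappa(u)|\le Ce^{|\operatorname{Im}u|}/(1+|u|^2).\tag{4}$$
The function $u-3\sin u/(2+\cos u)$ has derivative $(1-\cos u)^2/(2+\cos u)^2$, so it is positive for $u>0$. This is equivalent to $\kappa'(u)<0$. Thus $\Phi$ decreases on $[0,\infty)$ from $\Phi(0)=1$. Its power series gives $-\Phi'\ge c$ on $[0,1]$.

Put $z_i=(y_{i+1}-y_i)/\tau_i$ for $i<m$. For $0\le k<m$ put $s_k=\sum_{i\le k}z_i^2$ and $\Phi_k=\Phi(s_k)$, and set $\Phi_m=0$. Further, let
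$$d_k=\Phi_{k-1}-\Phi_k,\qquad \Lambda_k=\Lambda(y_k/\tau_k),\qquad \Delta_{kl}=\Phi_{l-1}(\Lambda_l-\Lambda_k)\quad(k<l\le m).$$
We define $B=\sum_{k\le m}B_k$, where
$$\begin{aligned}B_k={}&1_{\{k=1\}}\Lambda_1+1_{\{k<m\}}\Delta_{k,k+1}+\sum_{j:\,j\le k<j'\le m}2^{j-k-2}d_k\Delta_{kj'}\\&+\sum_{j:\,j'=k}w_j^2\Lambda_k+k^{-3}\sum_{i\le k}\Lambda(y_k/\tau_i).\end{aligned}$$

**Step 2: The slope at real points.** The first two terms, summed over $k$, equal $\sum_kd_k\Lambda_k$, with $d_k\ge0$ and $\sum d_k=1$. The third term moves at most half of the mass $d_k$ to other indices. Hence the first four terms sum to $\sum_kp_k\Lambda_k$, where the $p_k$ depend only on $z$, have sum at most $4$, and satisfy
$$p_k\ge\frac{d_k}2+\sum_{j:\,j'=k}\Big\{w_j^2+\Phi_{k-1}\sum_{j\le i<k}2^{j-i-2}d_i\Big\}.\tag{5}$$
In particular $|B|\le C$ on $\mathbb R^m$. Since $\dot z_i=0$,
$$\dot B\ge c\sum_k\frac{p_k\tau_k}{\tau_k^2+y_k^2}+c\sum_kk^{-3}\sum_{i\le k}\frac{\tau_i}{\tau_i^2+y_k^2}.\tag{6}$$
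Let $e_k=\tau_k/(\tau_k+|y_k|)$. If $|y_k|\le\tau_1$, then some $i\le k$ has $\tau_i\asymp\tau_k+|y_k|$. Otherwise $e_k/\tau_k\le2$. The second sum in (6) therefore gives
$$1+\dot B\ge c\sum_kk^{-3}e_k/\tau_k.\tag{7}$$

**Step 3: Proof of (a).** Suppose that $|y|_j\le w_j/3$. Then $s_{j-1}\le(3/2)^2|y|_j^2\le1/4$. Let $k$ be the first index with $s_k>1$, or $k=m$ if there is none. We have $k\ge j$.

Suppose first that $k<j'$. For $j\le i\le k$ we have $s_{i-1}\le1$, so $|y_i|\le3\tau_j$. Also $w_j\tau_j\le\tau_i\le\tau_j$. By (5) and (6),
$$\dot B\ge\frac{cw_j}{\tau_j}\sum_{i=j}^kd_i\ge\frac{cw_j}{\tau_j}\{\Phi(1/4)-\Phi(1)\}.$$

Suppose next that $k\ge j'$. Then $j'\le m$ and $s_{j'-1}\le1$. Let $q=\sum_{j\le i<j'}2^{j-i}z_i^2$. Since $d_i\ge cz_i^2$ for $i<j'$, (5) gives $p_{j'}\ge c(w_j^2+q)$. By Cauchy–Schwarz,
$$|y_{j'}|\le|y_j|+\sum_{j\le i<j'}\tau_i|z_i|\le\tau_j\big(w_j+\sqrt{2q}\big).$$
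As $\tau_{j'}\asymp w_j\tau_j$, the term with index $j'$ in the first sum of (6) is at least $cw_j/\tau_j$. This proves (a).

**Step 4: Complex increments.** The function $B_k$ depends only on coordinates with index at most $k^+$. We claim that, for real $y$ and complex $\zeta$,
$$|B_k(y+\zeta)-B_k(y)|\le Ce_k\exp(C|\zeta|_{k^+}).\tag{8}$$
Here and below, $e_k$ and $s_k$ are evaluated at $y$.

By (4), $|\Lambda(v+\xi)-\Lambda(v)|\le C|\xi|e^{2|\xi|}/(1+v^2)$ for real $v$. For $i\le k$, the increment of $\Lambda(y_k/\tau_i)$ is therefore at most
$$Ce^{C|\zeta|_k}\frac{\tau_k}{\tau_i+|y_k|}\le Ce_ke^{C|\zeta|_k}.\tag{9}$$

Next, let $u=z+\xi$ with $z$ a real vector and $\xi$ a complex vector, and write $u\cdot u=\sum u_i^2$. Then
$$(\operatorname{Im}\sqrt{u\cdot u})^2=\tfrac12\{|u\cdot u|-\operatorname{Re}(u\cdot u)\}\le|\xi|^2,\qquad |u\cdot u|\ge|z|^2/2-3|\xi|^2 .$$
Together with (4), this gives
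$$|\Phi_{l-1}(y+\zeta)|\le Ce^{C|\zeta|_l}/(1+s_{l-1}),\qquad l\le m.\tag{10}$$

We deduce that $|\Delta_{kl}(y+\zeta)|\le Ce_ke^{C|\zeta|_l}$. If $|y_k|\le4\tau_k\sqrt{s_{l-1}}$, then $(1+s_{l-1})^{-1}\le Ce_k$, and (9) and (10) suffice. Otherwise $|y_l-y_k|\le2\tau_k\sqrt{s_{l-1}}<|y_k|/2$. Then $y_l$ and $y_k$ have the same sign, and $|y_l|/\tau_l\ge|y_k|/\tau_k$. So $e_l\le e_k$ and $|\Lambda_l(y)-\Lambda_k(y)|\le Ce_k$, and (9) and (10) again suffice.

Finally, (10) gives $|d_k(y+\zeta)|\le Ce^{C|\zeta|_{k+1}}$. This covers every term of $B_k$ and proves (8). Taking $y=0$ gives the stated growth bound on $B$.

**Step 5: Proof of (b) and (c).** Let $C_0$ be the constant in (8), and let $\xi=(2^i\zeta_i)_{i\le\min(2k,m)}$. Then
$$2C_0|\zeta|_{k^+}\le2C_0\sqrt{2k}\,|\xi|\le k/4+8C_0^2|\xi|^2 .$$
For a small universal $b$, it follows that
$$E\exp(2C_0|\zeta|_{k^+})\le e^{k/4}(1-8C_0^2b^2)^{-2k}\le e^{k/2}.$$
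Using (8), Cauchy–Schwarz and $e_k\le1$, we obtain
$$E|B(y+\zeta)-B(y)|^2\le C\Big(\sum_kk^{-3}e_k/\tau_k\Big)\Big(\sum_kk^3\tau_ke^{k/2}\Big).$$
The last series converges because $e^{1/2}<2$. Now (b) follows from (7).

Cauchy's estimate on the circle $|\zeta_r|=\tau_r$, applied to (8), gives $|\partial B_k/\partial y_r|\le Ce_k/\tau_r$. The sum over $r\le k^+$ is at most $Cke_k/\tau_k$. Summing over $k$ and using (7) proves (c). □

### 4.2. *An inequality for all estimators.*

In the next lemma, $U_k$ and $R_k$ will be the mean and second moment of a correction to the efficient estimator. The line $t=0$ is a least favorable path, and the line $t=\theta$ lies in a submodel.

**Lemma 3:** *Let $A\ge1$, let $\mathcal K$ be a finite set of positive integers, and let $w_k\ge0$ satisfy $\sum_{\mathcal K}w_k^2=1$. For $k\in\mathcal K$ let $U_k$ be a smooth function and $R_k$ a function on $\{|\theta|\le1,\ |t|\le2\sqrt k\,2^{-k}\}$. Suppose that $U_k(\theta,0)$ does not depend on $k$. Put $H_k=A+\partial_\theta U_k$, and assume that*
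$$U_k^2\le R_k\le AH_k,\qquad |\partial_t^rU_k|\le(A2^k)^r\sqrt{r!\,R_k}\quad(r\ge1).\tag{11}$$
*If $H_k(\theta,\theta)\ge\mu w_k/\tau_k$ for all $k\in\mathcal K$ and $0\le\theta\le w_k\tau_k$, then $\mu\le C$, where $C$ depends only on $A$.*

**Proof:** Constants in this proof depend on $A$. Note that $H_k\ge0$.

**Step 1: Each line carries bounded mass.** This is the argument behind the van Trees inequality [10]. Fix $t$ and let $\chi(\theta)=(1-\theta^2)^2$. Integration by parts over $[-1,1]$ and (11) give
$$\int\chi H_k\le2A+\int|\chi'U_k|\le2A+\Big(\int\frac{\chi'^2}{\chi}\Big)^{1/2}\Big(A\int\chi H_k\Big)^{1/2}.$$
Hence
$$\int_{-1/2}^{1/2}H_k(\theta,t)\,d\theta\le C.\tag{12}$$

**Step 2: Curvature across lines.** Suppose that $w_k\ge2^{-k}$, and put $\lambda=\lambda_k=w_k\tau_k\le1/2$. Let $\omega:\mathbb R\to[0,1]$ vanish outside $[0,\lambda]$ and have Lipschitz constant at most $7/\lambda$. Define $\bar H(t)=\int\omega(\theta)H_k(\theta,t)\,d\theta$. We claim that
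$$|\bar H''(t)|\le C/\tau_k^2\qquad\text{for }|t|\le\lambda.\tag{13}$$

By (12), $0\le\bar H\le C$. For $r\ge1$ we have $\bar H^{(r)}=-\int\omega'\,\partial_t^rU_k\,d\theta$. So (11), (12) and Cauchy–Schwarz give
$$|\bar H^{(r)}|\le C\lambda^{-1/2}(A2^k)^r\sqrt{r!}\le C3^k(A2^k)^r\sqrt{r!}.$$
Expand $\bar H$ about $t$ to degree $k+1$, on the interval of radius $\varrho=\sqrt k\,2^{-k}/(6A)$. This interval lies in the domain. Since $r!\ge(r/e)^r$, the remainder is at most $C3^k(\sqrt e/6)^{k+2}\le C$. The Taylor polynomial is therefore bounded by $C$ on the interval.

A polynomial $p$ of degree $d$ satisfies $|p''(0)|\le d^2\sup_{[-1,1]}|p|$, by Bernstein's inequality applied to $p(\cos v)$. Thus $|\bar H''(t)|\le C(k+1)^2/\varrho^2$, which is (13).

**Step 3: Transfer to the common line.** Since $H_k(\theta,-\theta)\ge0$, for $0\le\theta\le\lambda$ we have
$$H_k(\theta,\theta)\le2H_k(\theta,0)+\int_{-\lambda}^{\lambda}(\theta-|t|)_+\,\partial_t^2H_k(\theta,t)\,dt .$$
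Multiply by the tent function $\omega_0$ of height one on $I_k=[2\lambda/3,\lambda]$, and integrate in $\theta$. For each fixed $t$, the weight $\omega_0(\theta)(\theta-|t|)_+/\lambda$ is admissible in Step 2. Since $\int\omega_0=\lambda/6$, we obtain
$$\mu w_k^2/6\le2\int_{I_k}H_k(\theta,0)\,d\theta+Cw_k^2.\tag{14}$$

**Step 4: Summation.** Let $\mathcal K'=\{k\in\mathcal K:w_k\ge2^{-k}\}$, so that $\sum_{\mathcal K'}w_k^2\ge2/3$. Let $\mathcal J$ consist of those $k\in\mathcal K'$ for which $w_l\le(4/3)^{l-k}w_k$ for all $l>k$ in $\mathcal K'$.

For $k\in\mathcal K'$, a maximizer of $(3/4)^lw_l$ over $l\ge k$ in $\mathcal K'$ belongs to $\mathcal J$ and satisfies $w_k\le(3/4)^{l-k}w_l$. It follows that $\sum_{\mathcal J}w_k^2\ge(7/16)(2/3)$.

For $k<l$ in $\mathcal J$ we have $\lambda_l\le2\lambda_k/3$, so these intervals $I_k$ do not overlap. The function $H_k(\theta,0)$ does not depend on $k$. Summing (14) over $\mathcal J$ and applying (12) gives $\mu\le C$. □

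## 5. Proof of Theorem 1.

We may assume that $Q=Q(\gamma)>0$. Put $w_k=\tau_k\Gamma_k/Q$, so that $\sum w_k^2=1$. Say that $j$ has *level* $k$ if $4^{k-1}\varepsilon_*\le g_j<4^k\varepsilon_*$. Let $m$ be the level of $K$.

**Sufficiency.** For $k\le m$ let $j(k)$ be the least $j$ with $g_j\ge4^{k-1}\varepsilon_*$, and define
$$y_k(x)=\frac{b\sqrt{\varepsilon_*}}{4g_{j(k)}}\sum_{i\le j(k)}a_ix_i .$$
Then $a\cdot\nabla y_k=b\sqrt{\varepsilon_*}/4$ for every $k$. The covariance of $2^ky_k(X)$ and $2^ly_l(X)$ lies between $0$ and $(b^2/4)2^{-|k-l|}$. Hence the covariance matrix is at most $b^2I$.

Take $B$ from Lemma 2, and let $\hat B$ be the unbiased estimator of $B(y(x))$ from Lemma 6(i). Set $\delta=a\cdot X-\nu\sqrt{\varepsilon_*}\,\hat B$. By (3) and Lemma 2(b), for all small $\nu>0$,
$$G(\delta,x)\ge\nu\varepsilon_*\{b\dot B/2-C\nu(1+\dot B)\}\ge\nu\varepsilon_*\{b\dot B/4-C\nu\}.$$
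This is at least $-\varepsilon_*$ everywhere. If $x\in M_j$ and $j$ has level $k$, then $|y(x)|_k=0$. Since $1/(k\tau_k)\ge2$, Lemma 2(a) gives $\dot B\ge c(\Gamma_k/Q+2)$. For a small universal $\nu$ we conclude that $G(\delta,x)\ge c\varepsilon_*\Gamma_k/Q$. This is at least $\gamma_j$ when $Q\le c\varepsilon_*$.

**Necessity.** Suppose that $\delta$ attains $\gamma$. Let $v=a$ if $\varepsilon\le g_1$, and $v=(0,a_2,\dots,a_{K+1})$ otherwise. In both cases $|a-v|^2\le\varepsilon_*$.

For each occupied level $k$, choose $j$ of that level with $\gamma_j=\Gamma_k$. Let $v^{(k)}$ be $v$ with all coordinates after the $j$-th set to zero. Consider the means
$$x_k(\theta,t)=\varepsilon_*^{-1/2}(\theta v-tv^{(k)}).$$
At these points $G\ge-\varepsilon_*$. In the first case this is the cap, and in the second the points lie in $M_1$.

Let $U_k$ and $R_k$ be the mean and second moment of $T=\varepsilon_*^{-1/2}(a\cdot X-\delta)$. Then
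$$\frac G{\varepsilon_*}=2\partial_\theta U_k+2\varepsilon_*^{-1/2}\operatorname{Cov}(T,(a-v)\cdot X)-R_k\le2\partial_\theta U_k+2-\frac{R_k}2 .$$
With $A=4$, this gives $R_k\le4H_k$ and $G/\varepsilon_*\le2H_k$. The Fisher information for $t$ is at most $g_j/\varepsilon_*\le4^k$, so Lemma 7 gives the rest of (11).

Finally $x_k(\theta,\theta)\in M_j$, so $H_k(\theta,\theta)\ge\Gamma_k/(2\varepsilon_*)$. Lemma 3 applies with $\mu=Q/(2\varepsilon_*)$ and yields $Q\le C\varepsilon_*$. □

## 6. Example: Smoothing the empirical distribution function.

Let $O_1,\dots,O_n$ be independent with density $f$ on $[-1,1]$. The parameter is $\psi=F(0)$, and $F_n$ is the empirical distribution function. The gain of an estimator $\delta$ is now
$$G_n(\delta,f)=n\{E_f(F_n(0)-\psi)^2-E_f(\delta-\psi)^2\}.$$
For $\beta>0$ and $r=\lceil\beta\rceil-1$, let $\|f\|_\beta$ be $\max_{i\le r}\|f^{(i)}\|_\infty$ plus the Hölder seminorm of order $\beta-r$ of $f^{(r)}$. Fix $L\ge1$, and let $\mathcal F_\beta$ be the class of densities with $f\ge1/4$ and $\|f\|_\beta\le L$.

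If $\beta$ is known, smoothing gains order $n^{-1/(2\beta+1)}$ on $\mathcal F_\beta$. The next theorem determines what remains of this gain when the estimator must also be safe on a rougher class.

**Theorem 4:** *Fix $0<\alpha<\beta_1<\beta_2$ and let $\varepsilon=n^{-1/(2\alpha+1)}$. For $\beta\in[\beta_1,\beta_2]$ define*
$$r_n(\beta)=\sqrt{\varepsilon\log n}\ (n\log n)^{-1/(4\beta+2)},\qquad \rho_n(\beta)=\sqrt\varepsilon\ (n\log^2n)^{-1/(4\beta+2)}.$$
*There are $c,C,n_0>0$, depending only on $\alpha,\beta_1,\beta_2,L$, such that the following hold for $n\ge n_0$.*

*(i) For each $\beta\in[\beta_1,\beta_2]$, some estimator has $G_n\ge c\varepsilon$ on $\mathcal F_\alpha$ and $G_n\ge c\,r_n(\beta)$ on $\mathcal F_\beta$.*

*(ii) A single estimator has $G_n\ge c\varepsilon$ on $\mathcal F_\alpha$ and $G_n\ge c\rho_n(\beta)$ on $\mathcal F_\beta$ for all $\beta\in[\beta_1,\beta_2]$.*

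*(iii) Every estimator with $G_n\ge-\varepsilon$ on $\mathcal F_\alpha$ satisfies $\inf_{\mathcal F_\beta}G_n\le Cr_n(\beta)$ for all $\beta\in[\beta_1,\beta_2]$. It also satisfies $\inf_{\mathcal F_\beta}G_n\le C\rho_n(\beta)$ for at least one such $\beta$.*

Up to logarithms, both rates equal the geometric mean of $n^{-1/(2\alpha+1)}$ and $n^{-1/(2\beta+1)}$. For example, the oracle gain on Lipschitz densities is $n^{-1/3}$. An estimator that is never worse than $F_n(0)$ on $\mathcal F_{1/2}$ can guarantee only $n^{-5/12}$ on them, up to logarithms. This applies to every data-driven bandwidth.

Constants in this section depend on $\alpha,\beta_1,\beta_2,L$. We write $h_k=4^k\varepsilon$ and $Z=\sqrt n(F_n(0)-\psi)$. If $\delta=F_n(0)-\sqrt{\varepsilon/n}\;T$, then
$$G_n/\varepsilon=2\varepsilon^{-1/2}\operatorname{Cov}(T,Z)-ET^2.\tag{15}$$

### 6.1. *Proof of (i) and (ii).*

Every density under consideration satisfies $1/4\le f\le L$ and $\|f\|_\alpha\le3L$. All bounds below are uniform over such $f$.

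**Step 1: Contrasts.** Choose a bounded function $\phi$, supported in $[-1,1]$, that is orthogonal to the polynomials of degree at most $\lceil\beta_2\rceil$ and has $\int_{-1}^0\phi=1$. A multiple of the residual of $1_{[-1,0]}$ after projection on these polynomials will do. For $\phi_h=h^{-1}\phi(\cdot/h)$, $h\le1$ and $\beta\le\beta_2$, Taylor's formula gives
$$|E_f\phi_h|\le C\|f\|_\beta h^\beta,\qquad \operatorname{Cov}_f(\phi_h(O),1_{\{O\le0\}})=f(0)+O(h^{\min(\alpha,1)}).\tag{16}$$
Also $E_f|\phi_h\phi_{h'}|\le C/\max(h,h')$.

Let $m$ be the largest integer with $h_m\le n^{-1/(2\beta_2+1)}$, so that $m\asymp\log n$. For a small constant $b_1$ define
$$W_i=b_1\sqrt{n\varepsilon}\,\big(\phi_{h_k}(O_i)\big)_{1\le k\le m},\qquad y=EW_1 .$$
Let $\zeta$ be complex Gaussian with covariance $e\operatorname{Cov}(W_1)/n$. The second moment matrix of $(2^kW_{1k}/\sqrt n)_k$ has entries bounded by $Cb_1^22^{-|k-l|}$. We can therefore fix $b_1$ so that Lemma 2(b) applies to $\zeta$. On $\mathcal F_\beta$, (16) gives
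$$|y|_j^2\le C_1mn\,h_j^{2\beta+1}\qquad(j\le m).\tag{17}$$
Similarly, $|y|_m\le\sqrt n$ for all densities under consideration and large $n$.

**Step 2: Estimation of $B$.** Take $B$ from Lemma 2, with weights to be chosen. Let $B^{[n]}$ be its Taylor polynomial of degree $n$ at the origin. By the growth bound and Cauchy's estimate, the homogeneous part of $B$ of degree $r$ is at most $Cm(C|u|_m/r)^r$ at $u\in\mathbb C^m$. Gaussian moment bounds give $(E|y+\zeta|_m^{2r})^{1/2r}\le\sqrt n+Cm\sqrt r$. Summing over $r>n$, we obtain for large $n$
$$\{E|(B-B^{[n]})(y+\zeta)|^2\}^{1/2}\le2^{-n}.$$
The same series bound on $|u|_m\le\sqrt n+1$, with Cauchy's estimate, shows that the partial derivatives of $B-B^{[n]}$ at $y$ are at most $2^{-n}$.

Let $\hat B$ be the U-statistic of Lemma 6(ii) for $B^{[n]}$. Then $E\hat B^2\le C(1+\dot B(y))$. The path $f\{1+s(1_{[-1,0]}-\psi)\}$ has sample score $\sqrt nZ$ at $s=0$. Differentiating $E\hat B=B^{[n]}(y)$ along this path, and using (16) and Lemma 2(c), gives
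$$\varepsilon^{-1/2}\operatorname{Cov}(\hat B,Z)=b_1f(0)\dot B(y)+o(1)\{1+\dot B(y)\}.$$
Here we used $m^4h_m^{\min(\alpha,1)}\to0$.

**Step 3: The estimator.** Let $T_0=\sqrt{\varepsilon/n}\sum_i\phi_\varepsilon(O_i)$. Since $n\varepsilon^{2\alpha+1}=1$, we have $ET_0^2\le C$. By (16), $\varepsilon^{-1/2}\operatorname{Cov}(T_0,Z)\ge1/5$ for large $n$. Take $T=\nu(T_0+\hat B)$ with a small constant $\nu$. Then (15) gives
$$G_n\ge c\varepsilon\{1+\dot B(y)\}.$$
This proves the claims on $\mathcal F_\alpha$.

Let $w=1$ for (i) and $w=m^{-1/2}$ for (ii). Given $\beta$, let $j$ be the largest index for which the right side of (17) is at most $w^2/9$. Then
$$j\le m,\qquad j\asymp\log n,\qquad h_j\asymp\{w^2/(n\log n)\}^{1/(2\beta+1)}.$$
For (i), take $w_j=1$ and all other weights zero. For (ii), take every weight equal to $m^{-1/2}$, a choice that does not involve $\beta$. In both cases Lemma 2(a) gives
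$$G_n\ge c\varepsilon w/\tau_j=cw\sqrt{j\varepsilon h_j}\qquad\text{on }\mathcal F_\beta .$$
The right side has order $r_n(\beta)$ and $\rho_n(\beta)$, respectively. □

### 6.2. *Proof of (iii).*

Let $\sigma$ be an odd $C^\infty$ function with $|\sigma|\le1$ and $\sigma(u)=-\operatorname{sign}(u)$ for $|u|\ge1$. Put $\sigma_h=\sigma(\cdot/h)$ and $\sigma_0=-\operatorname{sign}$. Then $\|\sigma_h\|_\beta\le Ch^{-\beta}$ for $0<h\le1$ and $\beta\le\beta_2$.

For $h_k\le1$ and $(\theta,t)$ in the rectangle of Lemma 3, define
$$f_{k,\theta,t}=\tfrac12\{1+\bar\theta\sigma_\varepsilon-\bar t(\sigma_\varepsilon-\sigma_{h_k})\},\qquad(\bar\theta,\bar t)=\eta(n\varepsilon)^{-1/2}(\theta,t).$$
Since $(n\varepsilon)^{-1/2}=\varepsilon^\alpha$, these densities lie in $\mathcal F_\alpha$ when the constant $\eta$ is small. At $t=0$ they do not depend on $k$. At $t=\theta$ the term $\sigma_\varepsilon$ cancels. For small $\eta$ it follows that
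$$f_{k,\theta,\theta}\in\mathcal F_\beta\quad\text{for }0\le\theta\le w_k\tau_k,\qquad\text{provided that }knh_k^{2\beta+1}\ge w_k^2.\tag{18}$$

We verify (11) for the mean $U_k$ and second moment $R_k$ of $T=\sqrt{n/\varepsilon}\,(F_n(0)-\delta)$. The Fisher information of the sample for $t$ is at most $Ch_k/\varepsilon=C4^k$. Lemma 7 therefore gives the derivative bounds.

The score for $\theta$ is $\ell=\eta(n\varepsilon)^{-1/2}\sum_i(\sigma_\varepsilon/2f)(O_i)$. Consider the function
$$\sigma_0-\bar\theta-(1-\bar\theta^2)\,\sigma_\varepsilon/(2f).$$
It vanishes for $|u|\ge h_k$, is $O(|\bar t|)$ for $\varepsilon\le|u|\le h_k$, and is bounded for $|u|\le\varepsilon$. Since $\bar t^2h_k\le Ck/n\le C\varepsilon$, we get
$$\operatorname{Var}\Big(Z-\frac{(1-\bar\theta^2)\sqrt\varepsilon}{2\eta}\,\ell\Big)\le C\varepsilon .$$
Now $\operatorname{Cov}(T,\ell)=\partial_\theta U_k$, so (15) and Cauchy–Schwarz give
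$$G_n/\varepsilon+1+R_k/2\le\eta^{-1}(1-\bar\theta^2)\,\partial_\theta U_k+C .$$
We have $G_n/\varepsilon+1\ge0$ and $1/2\le1-\bar\theta^2\le1$. For a large constant $A$, it follows that $R_k\le AH_k$ and $G_n/\varepsilon\le AH_k$.

For the first claim, let $k$ be the least index with $knh_k^{2\beta+1}\ge1$, and take $\mathcal K=\{k\}$ and $w_k=1$. Lemma 3 and (18) give
$$\inf_{\mathcal F_\beta}G_n\le C\varepsilon/\tau_k=C\sqrt{k\varepsilon h_k}\le Cr_n(\beta).$$

For the second claim, define $\beta(k)$ by $nh_k^{2\beta(k)+1}\log^2n=C_2$, and let $\mathcal K=\{k:\beta(k)\in[\beta_1,\beta_2]\}$. For large $n$, both $|\mathcal K|$ and every $k\in\mathcal K$ have order $\log n$, with constants that do not depend on $C_2$. Take $w_k=|\mathcal K|^{-1/2}$, and fix $C_2$ so large that (18) applies with $\beta=\beta(k)$.

Suppose that $G_n\ge\mu\rho_n(\beta)$ on every $\mathcal F_\beta$, where $\mu>0$. Since $\rho_n(\beta(k))\asymp2^k\varepsilon$, for $0\le\theta\le w_k\tau_k$ we have
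$$H_k(\theta,\theta)\ge c\mu2^k\ge c\mu w_k/\tau_k .$$
Lemma 3 gives $\mu\le C$. □

## 7. Superefficiency of the cross-validation selector.

We return to the conjecture in Section 3.8 of [19], which concerns a fixed distribution. Split the sample into a fixed number $V\ge2$ of equal folds. Let $P^1_v$ and $P^0_v$ be the empirical distributions of fold $v$ and of its complement. Given an estimating function $D$ and estimators $\hat\Psi_0,\dots,\hat\Psi_K$, the selector $j_n$ minimizes
$$\mathrm{CV}(j)=\frac1V\sum_{v=1}^V\{P_v^1D(\cdot\mid\hat\Psi_j(P_v^0))\}^2 .$$
Any nuisance parameter is estimated from $P_v^0$.

Suppose that $P_0\in\mathcal M_J$ for some $J\ge1$. For $j\le J$, assume that $\hat\Psi_j$ is asymptotically linear with influence curve $D_j$, as in Section 2, and that
$$P_v^1D(\cdot\mid\hat\Psi_j(P_v^0))=P_v^1D_0-P_v^0D_j+o_P(n^{-1/2}).\tag{19}$$
For $j>J$, assume that $n\,\mathrm{CV}(j)\to\infty$ in probability. When $D(O\mid\psi)=r(O)-\psi$ and $\mathcal M_0$ is nonparametric, (19) is automatic. The last assumption then holds if the estimators with $j>J$ converge to wrong limits.

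**Theorem 5:** *Under these assumptions, $\sqrt n(\hat\Psi_{j_n}(P_n)-\psi_0)$ converges in law to a variable with mean zero and variance strictly smaller than the efficiency bound $P_0D_0^2=1$.*

**Proof:** Indices $j>J$ are selected with probability tending to zero. Let $Y_j+\xi_{vj}$ be the joint Gaussian limits of $\sqrt nP_v^1D_j$, where $\sum_v\xi_{vj}=0$. The array $\xi$ is independent of $Y$. By (19), $n\,\mathrm{CV}(j)$ converges jointly to $W_j^2+\pi_j$, where
$$W_j=Y_0-Y_j,\qquad \pi_j=\frac1V\sum_v\Big(\xi_{v0}+\frac{\xi_{vj}}{V-1}\Big)^2 .$$
By orthogonality, $W_0=0,W_1,\dots,W_J$ is a Gaussian random walk independent of $(Y_J,\pi)$. The minimizer $\hat\jmath$ is almost surely unique. The limit in the theorem is thus $Y_0-W_{\hat\jmath}$, which has mean zero by symmetry. We show that
$$E[W_j(W_J-W_j)1_{\{\hat\jmath=j\}}]\ge0\qquad\text{for every }j.\tag{20}$$

Condition on $\pi$ and $W_0,\dots,W_j$. The comparisons with later indices contribute the factor $\prod_{l>j}\chi_l(W_l)$, where $\chi_l(u)=1_{\{u^2>b_l\}}$ for fixed numbers $b_l$. Let $\mathcal P_l$ denote convolution with the law of $W_l-W_{l-1}$.

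The class of bounded nonnegative even functions that are nondecreasing in $|u|$ is closed under products and Gaussian convolution. It therefore contains $q_l=\mathcal P_l(\chi_l\mathcal P_{l+1}(\cdots\mathcal P_J\chi_J))$. So $q_l'$ is odd and nonnegative on $(0,\infty)$. This property is preserved by multiplication by $\chi_i$. It is also preserved by Gaussian convolution, since a centered normal density $\varphi$ satisfies $\varphi(u-u')\ge\varphi(u+u')$ for $u,u'>0$.

By Gaussian integration by parts, the conditional expectation of $(W_l-W_{l-1})\prod_{i>j}\chi_i(W_i)$ equals
$$(g_l-g_{l-1})\,\mathcal P_{j+1}\big(\chi_{j+1}\cdots\mathcal P_{l-1}(\chi_{l-1}q_l')\big)(W_j).$$
Its product with $W_j$ is nonnegative. Summing over $l>j$ proves (20).

Since $Y_0=Y_J+W_J$, (20) gives $E[Y_0W_{\hat\jmath}]\ge EW_{\hat\jmath}^2$. Hence
$$E(Y_0-W_{\hat\jmath})^2\le1-EW_{\hat\jmath}^2 .$$
Finally, $P_0D_1^2<P_0D_0^2$ implies $E\pi_1<E\pi_0$. By independence, the event $W_1^2+\pi_1<\pi_0$ has positive probability. So $P(\hat\jmath\ne0)>0$ and $EW_{\hat\jmath}^2>0$. □

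## 8. Summary

Cross-validation over a chain of submodels is superefficient at a fixed distribution in a submodel. The gain that any method can guarantee uniformly is much more limited, and Theorem 1 describes it for every finite chain and every cap on the worst-case loss. For the distribution function at a point, the same two lemmas give the exact second order rates and a polynomial cost of adaptation.

The results concern a real parameter and squared error. The constants are not optimized, and the estimators are designed to establish the rates rather than for routine use. The guarantee in Theorem 4 is over a Hölder class of arbitrarily small positive order, not over all distributions. Vector parameters, for which Stein's phenomenon changes the problem, and families that are not nested are not covered.

## Appendix. Two standard lemmas.

Part (i) of the first lemma is the Segal–Bargmann isometry [3], and part (ii) is Hoeffding's decomposition. The second lemma is the computation behind the Bhattacharyya bounds.

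**Lemma 6:** *(i) Let $X\sim N(x,I)$, and let $U$ be entire of exponential type and real at real points. With $N$ an independent standard normal vector, $\hat U=E[U(X+iN)\mid X]$ is a real unbiased estimator of $U(x)$. Moreover $E\hat U^2=E|U(x+\zeta)|^2$, where $\zeta$ is complex Gaussian with covariance $I$.*

*(ii) Let $W_1,\dots,W_n$ be independent and identically distributed with mean $y$ and covariance $\Sigma$. Let $U$ be a real polynomial of degree at most $n$. The U-statistic $\hat U$ with mean $U(y)$ satisfies $E\hat U^2\le E|U(y+\zeta)|^2$, where $\zeta$ is complex Gaussian with covariance $e\Sigma/n$.*

**Proof:** (i) Write $U(x+u)=\sum_{\mathbf r}c_{\mathbf r}u^{\mathbf r}$ in multi-index notation. Then $\hat U=\sum_{\mathbf r}c_{\mathbf r}\mathrm{He}_{\mathbf r}(X-x)$, where $\mathrm{He}_{\mathbf r}$ are the Hermite polynomials. Both second moments equal $\sum_{\mathbf r}c_{\mathbf r}^2\,\mathbf r!$.

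(ii) Let $(n)_r=n(n-1)\cdots(n-r+1)$. The U-statistic is the unique symmetric multi-affine function of $W_1,\dots,W_n$ that equals $U$ on the diagonal. Hence
$$\hat U=\sum_{r=0}^n\frac1{r!\,(n)_r}\sum_{i_1,\dots,i_r\text{ distinct}}\nabla^rU(y)[W_{i_1}-y,\dots,W_{i_r}-y].$$
Let $N_r$ be the squared Hilbert–Schmidt norm of $\nabla^rU(y)$, composed with $\Sigma^{1/2}$ in each argument. The terms above are orthogonal, with second moments $N_r/\{r!(n)_r\}$. The homogeneous terms of $U(y+\zeta)$ are orthogonal, with second moments $N_r(e/n)^r/r!$. The claim follows from $(n)_r\ge(n/e)^r$. □

**Lemma 7:** *Consider a Gaussian shift whose mean is affine in $t$, or an independent sample from a positive density that is affine in $t$. Let $I$ be the Fisher information of the whole observation for $t$. Every square integrable statistic $T$ satisfies $|\partial_t^rE_tT|\le(r!\,I^rE_tT^2)^{1/2}$.*

**Proof:** Divide the $r$-th derivative of the likelihood by the likelihood. In the Gaussian case the result is a scaled Hermite polynomial with second moment $r!I^r$. In the sampling case it is $r!$ times the $r$-th elementary symmetric function of the individual scores, with second moment $(r!)^2\binom nr(I/n)^r\le r!I^r$. Apply Cauchy–Schwarz. □
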